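\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\DP}{D_{\mathrm{PCA}}}

\title{Rigid-Invariant Sliced Wasserstein versus\\ Gromov--Wasserstein beyond Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RISWIE distance compares two probability measures through finitely many data-dependent one-dimensional embeddings. Its known comparison with the Gromov--Wasserstein (GW) distance applies only to pairs of Gaussians. We remove the Gaussian assumption. For every $d\ge3$ and $\varepsilon>0$, we construct an embedding with a fixed number of Lipschitz axes whose RISWIE distance $D$ satisfies $c\,\GW^{d+\varepsilon}\le D\le C\,\GW$ on $\R^d$. The constant $c$ is uniform under a moment bound, and $C$ is explicit in the covariance eigenvalues of one measure, which are assumed positive and distinct. In particular, the bounds hold for point clouds of every size. We also prove that no embedding with a fixed number of locally bounded axes achieves an exponent below $d$. For plain PCA axes, we extend the upper bounds to non-Gaussian measures and show that the lower bound does not extend.
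\end{abstract}

\section{Introduction}

Shapes with unknown orientation must be compared by a distance that ignores rigid motions. The Gromov--Wasserstein (GW) distance \cite{memoli} has this property, but it requires a nonconvex optimization for every pair of shapes. Heile, He, Tran, Wang and Chand \cite{riswie} proposed a cheaper alternative, RISWIE. Each measure is mapped, on its own, to $k$ measures on the line, and these are compared by sorting. Their main theorem bounds RISWIE above and below in terms of GW. It rests on the Gaussian formulas of Salmona, Delon and Desolneux \cite{salmona}, and so it does not apply to point clouds.

Related results do not close this gap. The formulas for Gaussian couplings have been extended to elliptical laws \cite{huang}. GW has been compared with the Procrustes--Wasserstein distance \cite{zhang}, which also needs a joint optimization. For the sliced Wasserstein distance over \emph{all} directions, Zighem \cite{zighem} proved the sharp bound $\mathrm{SW}_2\ge c\,W_2^{(d+2)/2}$ on a ball in dimension $d\ge3$. With finitely many linear directions, the number needed to identify a point cloud grows with its size \cite{matousek,dym}.

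Nonlinear slices \cite{kolouri} are more flexible. By Kolmogorov's superposition theorem, finitely many continuous functions separate all measures on a cube \cite{sternfeld}, but this gives neither a Wasserstein rate nor rigid invariance. The Hilbert curve distance \cite{li} dominates the Wasserstein distance, but is not continuous with respect to it. We know of no earlier two-sided comparison with GW for general measures that uses a fixed number of slices.

Our construction exploits the fact that RISWIE axes may depend on the data. If $u$ is an axis and $f$ is $1$-Lipschitz, then sorting $u$ and $u+f(u)$ reveals $f$ on the values of $u$. We let $f$ encode a random hash of the whole measure. A measure that is hard to describe is spread over many locations, and therefore reveals many hash values. Balancing these two quantities gives the exponent $d$.

Several tools are borrowed. Multiscale random maps with H\"older inverse appear in Hunt and Kaloshin \cite{hunt}. Splitting a vector into a sparse head and a flat tail comes from compressed sensing \cite{candes}. We remove sign ambiguities by max filtering \cite{cahill}. Kloeckner \cite{kloeckner} used size invariants to rule out embeddings between Wasserstein spaces.

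\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We extend the upper bounds for RISWIE with PCA axes to non-Gaussian measures.
\item We construct axes for which a two-sided RISWIE--GW comparison holds for general measures, with a number of axes independent of the sample size.
\item We prove that the exponent in this comparison is optimal up to an arbitrary $\varepsilon>0$ in every dimension $d\ge3$.
\end{enumerate}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $|x|=(|x_1|,\dots,|x_d|)$, $W_p$ for the Wasserstein distance, and $\mathcal P_p$ for the probability measures on $\R^d$ with finite $p$th moment. For $\mu,\nu\in\mathcal P_4$,
\[
\GW^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\,d\pi(x,y)\,d\pi(x',y').
\]
This is the convention of \cite{salmona} and of the proofs in \cite{riswie}. The preliminaries of \cite{riswie} display the version with unsquared distances. We denote it by $\GW_{\!u}$ and treat it in Corollary~\ref{cor}.

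An \emph{embedding with $k$ axes} assigns functions $\phi_1^\mu,\dots,\phi_k^\mu:\R^d\to\R$ to each centered measure $\mu$. After centering both measures, its RISWIE distance \cite{riswie} is
\[
D^2(\mu,\nu)=\min_{\pi\in S_k,\ \epsilon\in\{\pm1\}^k}\ \frac1k\sum_{j=1}^kW_2^2\big((\phi_j^\mu)_\#\mu,\ (\epsilon_j\phi^\nu_{\pi(j)})_\#\nu\big).
\]
We write $\DP$ when the axes are the $d$ principal components.

Let $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda'_1\ge\dots\ge\lambda'_d$ be the covariance eigenvalues of $\mu$ and $\nu$. Put $a_i=\sqrt{\lambda_i}$, $b_i=\sqrt{\lambda_i'}$, $\lambda_{d+1}=0$, and
\[
\alpha=\min_i(a_i+b_i),\qquad \beta=\max_i(a_i+b_i),\qquad \delta(\mu)=\min_{i\le d}(\lambda_i-\lambda_{i+1}).
\]
For Gaussians with $\delta(\mu),\delta(\nu)>0$, Theorem 4 of \cite{riswie} gives
\[
\DP\ge\frac{\GW}{2\beta\sqrt{d(d+2)}},\qquad \DP^2\le\frac{\GW}{2\sqrt d}.
\]
It also bounds $\DP^2$ by $\GW^2/(8d\alpha^2)$ plus an additive term.

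Let $U_\mu$ be an orthogonal matrix of ordered covariance eigenvectors of $\mu$, and let $\mu^\circ$ be the law of $U_\mu^\top(X-\mathbb EX)$ for $X\sim\mu$. The group $G=\{\pm1\}^d$ acts by changing the signs of coordinates. If $\delta(\mu)>0$, then $\mu^\circ$ is unique up to $G$. We set
\[
W_G(P,P')=\min_{g\in G}W_2(gP,P').
\]

\section{Methodology}

The embedding has three parts. A \emph{sketch} records the mass of a measure at several resolutions. Fixed \emph{labels} spread separated points over the line. Data-dependent \emph{codes} write a hash of the sketch along the line.

\subsection{Problem Formulation}\label{sec:construction}

Let $d\ge3$. The integer parameters $A\ge d+4$, $m_0$, $m$ and $\ell_0\ge A$ are chosen large, in this order. All random variables below are independent. They are drawn once and shared by all measures.

Let $Q=[-1,1]^d$ and $\chi(x)=(x_i/(1+|x_i|))_{i\le d}$, and put $P_\mu=\chi_\#\mu^\circ$. For a mesh $r=2^{-i}$ and a \emph{node} $z\in r\mathbb Z^d\cap Q$, the hat function is
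\[
\Lambda^r_z(x)=\prod_{l=1}^d\big(1-|x_l-z_l|/r\big)_+ .
\]
The hats of one mesh sum to $1$ on $Q$.

\begin{definition}[Sketch]
For a power of two $q\ge2$ and a measure $P$ on $Q$, the sketch $V^q(P)=(V_1,\dots,V_A)$ has \emph{levels}
\[
V_j=q^{-2j}\Big(\int\Lambda_z^{q^{-j}}dP\Big)_z .
\]
The group $G$ permutes the entries of each level, and $V^q(gP)=gV^q(P)$.
\end{definition}

\begin{definition}[Labels]
We take $m_0$ independent copies of the function on $[0,1]^d$
\[
u(x)=\frac13\Big(2x_1+\sum_{i\ge1}\frac{2^{-i}}{2d\,i^2}\sum_z\eta_{i,z}\,\Lambda_z^{2^{-i}}(x)\Big),\qquad \eta_{i,z}\sim\mathrm{Unif}[0,1].
\]
\end{definition}

The series takes values in $[0,1]$ and is $1$-Lipschitz for $\|\cdot\|_\infty$. Hence $u$ has the same two properties.

\begin{definition}[Codes]
A \emph{type} is a triple of integers $(\ell,\sigma,\kappa)$ with
\begin{equation}\label{type}
\ell_0\le\ell\le A\ell_0,\quad 0\le\sigma\le A+1,\quad 2A+\sigma(\tfrac d2-1)+2\le\kappa\le dA+d+1 .
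\end{equation}
Its \emph{stages} are the numbers $q=2^{\ell A^i}$, $i\ge0$. At stage $q$ put
\[
\tau=q^{-2A},\quad h=q^{-\kappa},\quad w=q^2h,\quad \omega_j=q^{d\min(\sigma,j)/2}/\tau,\quad \Omega V=(\omega_jV_j)_{j\le A}.
\]
For each \emph{bin} $e\in\{0,\dots,1/w\}$, draw scalars $\xi_e,\xi'_e$ and a vector $R_e$ indexed like the sketch, all with entries uniform on $[-1,1]$. For $t\in[0,1]$ define
\begin{gather*}
y_e(V)=\max_{g\in G}\langle R_e,g\Omega V\rangle,\qquad H_e(V)=\xi_e\cos y_e(V)+\xi_e'\sin y_e(V),\\
\Phi_q(t,V)=h\sum_e\big(1-|t/w-e|\big)_+H_e(V).
\end{gather*}
A \emph{code} is the sum $\Phi(t,P)=\sum_q\Phi_q(t,V^q(P))$ over the stages. We take $m$ independent codes of each type.
\end{definition}

\begin{definition}[Hashed Embedding]\label{def:emb}
Let $\theta_1(x,P),\dots,\theta_k(x,P)$ list the functions
\[
|x_1|,\dots,|x_d|,\qquad u(|x|),\qquad \tfrac13\big(1+u(|x|)+\Phi(u(|x|),P)\big),
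\]
for all labels $u$ and all codes $\Phi$. The axes of a centered measure $\mu$ are
\[
\phi_j^\mu(x)=2j+\theta_j\big(\chi(U_\mu^\top x),P_\mu\big).
\]
\end{definition}

The offsets $2j$ prevent spurious matchings between different axes.

To evaluate the axes within an error $\zeta$, one needs $O(\log(1/\zeta))$ terms of each label and only the stages with $\tau\ge\zeta$. With the parameters fixed, embedding and sorting a cloud of $N$ points therefore takes $O(N\log(N/\zeta)+\zeta^{-O(d)})$ arithmetic operations. Each pairwise comparison then takes $O(N)$.

\subsection{Theoretical Properties}

We first determine how much of the Gaussian comparison survives for PCA axes. All proofs are in the appendix.

\begin{theorem}[Upper Bounds for PCA Embeddings]\label{thm:pca}
Let $\mu,\nu\in\mathcal P_4$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta(\mu)>0$, then $\displaystyle\DP(\mu,\nu)\le\frac{2\sqrt{\lambda_1}}{\delta(\mu)\sqrt d}\,\GW(\mu,\nu)$.
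\item If $\mu$ is a full-rank Gaussian and $\nu$ is arbitrary, then, with no eigengap assumption,
\[
\DP^2(\mu,\nu)\le\min\Big\{\frac{11\,\GW^2(\mu,\nu)}{d\,\alpha^2},\ \frac{5\,\GW(\mu,\nu)}{\sqrt d}\Big\}.
\]
\end{enumerate}
\end{theorem}

No lower bound is possible for PCA axes when $d\ge2$, even if one measure is Gaussian. Take $a_1>\dots>a_d>0$, independent standard normals $Z_i$, and independent uniform signs $\epsilon_i$. The vectors $(a_iZ_i)_i$ and $(a_i\epsilon_iZ_1)_i$ have the same diagonal covariance and the same marginals, so $\DP=0$. The second vector lies on finitely many lines, so $\GW>0$. The axes must therefore change. Our main result shows that finitely many still suffice.

\begin{theorem}[RISWIE--GW Comparison for General Measures]\label{thm:main}
Let $d\ge3$ and $\varepsilon>0$. There are $p>6$ and an embedding with $k$ axes, each $1$-Lipschitz, such that $p$ and $k$ depend only on $(d,\varepsilon)$ and the following hold.
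\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} For all $\mu,\nu\in\mathcal P_4$ with $\delta(\mu)>0$,
\[
D(\mu,\nu)\le\frac{2\sqrt{\lambda_1}}{\delta(\mu)}\,\GW(\mu,\nu).
\]
\item \textbf{Lower bound.} For every $M$ there is $c=c(d,\varepsilon,M)>0$ such that
\[
D(\mu,\nu)\ge c\,\GW(\mu,\nu)^{d+\varepsilon}
\]
whenever both measures satisfy $\mathbb E\|X-\mathbb EX\|^p\le M^p$. No assumption on the eigenvalues is needed.
\item \textbf{Gaussian case.} If both measures in (ii) are Gaussian, then $D(\mu,\nu)\ge c\,\GW(\mu,\nu)$.
\end{enumerate}
For suitable parameters, the embedding of Definition~\ref{def:emb} has these properties with probability at least $1/2$, simultaneously for all measures.
\end{theorem}

\begin{corollary}[Identity of Indiscernibles and Unsquared GW]\label{cor}
For the same embedding:
\begin{enumerate}[label=(\roman*)]
\item If $\mu,\nu\in\mathcal P_2$ and $\delta(\mu)>0$, then $D(\mu,\nu)=0$ if and only if $\nu$ is the image of $\mu$ under a rigid transformation.
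\item If both supports have diameter at most $M$, then $D\ge c\,\GW_{\!u}^{\,d+\varepsilon}$ with $c=c(d,\varepsilon,M)>0$. If also $\delta(\mu)>0$, then $D\le 4M\sqrt{\lambda_1}\,\GW_{\!u}/\delta(\mu)$.
\end{enumerate}
\end{corollary}

The loss from exponent $1$ for Gaussians to exponent $d$ in general is unavoidable. This remains true if the constant may depend on one of the measures.

\begin{theorem}[Optimality of the Exponent]\label{thm:opt}
Let $\mathcal C$ be the class of centered measures on $[-\sqrt{3d},\sqrt{3d}]^d$ with $\delta(\mu)\ge1$. Consider any embedding with $k<\infty$ axes such that each $\phi_j^\mu$, $\mu\in\mathcal C$, is bounded on the support of $\mu$. Let $\gamma>0$, and suppose that for every $\mu\in\mathcal C$ there is $c_\mu>0$ with
\[
D(\mu,\nu)\ge c_\mu\GW(\mu,\nu)^\gamma\quad\text{for all }\nu\in\mathcal C .
\]
Then $\gamma\ge d$.
\end{theorem}

\section{Discussion}

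A fixed number of independently computed one-dimensional laws can control GW on general measures. For $d\ge3$, Theorems~\ref{thm:main} and~\ref{thm:opt} identify $d$ as the infimum of the achievable exponents.

The results have three limitations. First, our $k$ is exponential in $d$ and the constants are not practical, so the construction does not replace PCA axes in applications. Second, the upper constant in Theorem~\ref{thm:main} depends on the size of the eigengap. The Gaussian theorem also assumes distinct eigenvalues, but its constants do not depend on the gap. We do not know whether another embedding avoids this dependence. Third, we do not settle the endpoint $\varepsilon=0$ or the optimal planar exponent. For $d=2$, regarding $P_\mu$ as a measure on $[-1,1]^2\times\{0\}$ gives Theorem~\ref{thm:main} with exponent $3+\varepsilon$, while Theorem~\ref{thm:opt} excludes only exponents below $2$.

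\begin{thebibliography}{99}\small
\bibitem{ball} K. Ball. Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.}, 1986.
\bibitem{cahill} J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.
\bibitem{candes} E. Cand\`es, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 2006.
\bibitem{dym} N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
\bibitem{riswie} Z. Heile, P. He, J. Tran, A. Wang, S. Chand. Rigid invariant sliced Wasserstein via independent embeddings. arXiv:2510.10233.
\bibitem{huang} Q. Huang, L. Sun, J. Yang. Monge maps for the Gromov--Wasserstein problem with a focus on elliptical marginals. arXiv:2612.32627.
\bibitem{hunt} B. Hunt, V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity}, 1999.
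\bibitem{kloeckner} B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. \emph{J. Topol. Anal.}, 2012.
\bibitem{kolouri} S. Kolouri, K. Nadjahi, U. \c{S}im\c{s}ekli, R. Badeau, G. Rohde. Generalized sliced Wasserstein distances. arXiv:1902.00434.
\bibitem{li} T. Li, C. Meng, H. Xu, J. Yu. Hilbert curve projection distance for distribution comparison. arXiv:2205.15059.
\bibitem{matousek} J. Matou\v{s}ek, A. P\v{r}\'iv\v{e}tiv\'y, P. \v{S}kovro\v{n}. How many points can be reconstructed from $k$ projections? \emph{SIAM J. Discrete Math.}, 2008.
\bibitem{memoli} F. M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 2011.
\bibitem{salmona} A. Salmona, J. Delon, A. Desolneux. Gromov--Wasserstein distances between Gaussian distributions. arXiv:2104.07970.
\bibitem{sternfeld} Y. Sternfeld. Uniformly separating families of functions. \emph{Israel J. Math.}, 1978.
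\bibitem{vw} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{weed} J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 2019.
\bibitem{yu} Y. Yu, T. Wang, R. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 2015.
\bibitem{zhang} Z. Zhang, Z. Goldfeld, Y. Mroueh, B. Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Ann. Statist.}, 2024.
\bibitem{zighem} A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.
\end{thebibliography}

\appendix
\section{Appendix: Theorems and Proofs}

\subsection{Principal Coordinates}

\begin{lemma}\label{lem:gw}
\begin{enumerate}[label=(\alph*)]
\item If $\mu,\nu\in\mathcal P_4$ and $\delta=\delta(\mu)>0$, then $W_G(\mu^\circ,\nu^\circ)\le2a_1\GW(\mu,\nu)/\delta$.
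\item If $p>6$ and both measures satisfy $\mathbb E\|X-\mathbb EX\|^p\le M^p$, then $\GW(\mu,\nu)\le C_{d,M}\,W_G(P_\mu,P_\nu)^{1-6/p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We apply the eigenvector argument of \cite{yu} to Gram operators. Fix a coupling $\pi$ of $\mu^\circ$ and $\nu^\circ$, and let $F=\|x-x'\|^2-\|y-y'\|^2$. In $L^2(\pi)$ write $x_i=a_if_i$ and $y_i=b_if'_i$, with $(f_i)$ and $(f_i')$ orthonormal families. If some $b_i$ vanish, enlarge the Hilbert space to choose $f'_i$.

The operators $K=\sum\lambda_if_i\otimes f_i$ and $L=\sum\lambda_i'f_i'\otimes f_i'$ have kernels $\langle x,x'\rangle$ and $\langle y,y'\rangle$. These kernels are orthogonal in $L^2(\pi\otimes\pi)$ to functions of $(x,y)$ alone and of $(x',y')$ alone. Expanding $F$ gives the first inequality below, and the second is the Hoffman--Wielandt inequality:
\begin{equation}\label{hs}
\Delta:=\|K-L\|_{\mathrm{HS}}\le\tfrac12\|F\|_{L^2(\pi\otimes\pi)},\qquad\sum_i(\lambda_i-\lambda_i')^2\le\Delta^2 .
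\end{equation}

Choose signs $g_i$ with $\langle f_i,g_if_i'\rangle\ge0$. On $f_i^\perp$, the spectrum of $K$ is at distance at least $\delta$ from $\lambda_i$. Therefore
\[
\frac{\delta}{\sqrt2}\|f_i-g_if_i'\|\le\delta\sqrt{1-\langle f_i,f_i'\rangle^2}\le\|(K-\lambda_i)f_i'\|\le\|(K-L)f_i'\|+|\lambda_i-\lambda_i'| .
\]
The right side has $\ell_2$ norm at most $2\Delta$ over $i$. Moreover,
\[
\|x_i-g_iy_i\|_{L^2(\pi)}\le a_1\|f_i-g_if_i'\|+|\lambda_i-\lambda_i'|/a_d,\qquad 1/a_d\le a_1/\delta .
\]
Hence $W_G(\mu^\circ,\nu^\circ)\le(2\sqrt2+1)a_1\Delta/\delta$. Use \eqref{hs} and minimize over $\pi$.

(b) The map $\chi$ is injective and commutes with $G$. So there are $g$ and a coupling $X\sim g\mu^\circ$, $Y\sim\nu^\circ$ for which $Z=\|\chi(X)-\chi(Y)\|$ has $\|Z\|_{L^2}=W_G(P_\mu,P_\nu)$. Checking each coordinate gives
\begin{equation}\label{chi}
\|X-Y\|\le(1+\|X\|)(1+\|Y\|)Z .
\end{equation}
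For an independent copy $(X',Y')$,
\[
|F|\le(\|X-Y\|+\|X'-Y'\|)(\|X\|+\|X'\|+\|Y\|+\|Y'\|).
\]
H\"older's inequality gives $\GW\le8M(1+M)^2\|Z\|_{L^s}$ with $1/s=1/2-3/p$. Since $Z\le2\sqrt d$, we have $\|Z\|_{L^s}\le2\sqrt d\,\|Z\|_{L^2}^{2/s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Part (i) follows from Lemma~\ref{lem:gw}(a), because $\sqrt d\,\DP\le W_G(\mu^\circ,\nu^\circ)$.

For (ii), keep the notation above; \eqref{hs} did not use the eigengap. Let $\Pi$ project onto the span of the $f_i$, and put $\rho_i=\|\Pi f_i'\|$. Every unit vector in this span is a standard normal variable. Choose one, $f$, with $\langle f,f_i'\rangle=\rho_i$. Then $(a_if,y_i)$ couples the two $i$th marginals at cost
\[
(a_i-b_i)^2+2a_ib_i(1-\rho_i)\le5(a_i-b_i)^2+4b_i^2(1-\rho_i^2)\mathbf 1_{\{a_i\le2b_i\}} .
\]
Also $\sum_ib_i^4(1-\rho_i^2)=\|(I-\Pi)(L-K)\|_{\mathrm{HS}}^2\le\Delta^2$.

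We have $|a_i-b_i|\le|\lambda_i-\lambda_i'|/\alpha$, and $\alpha\le3b_i$ when $a_i\le2b_i$. Summing gives $d\DP^2\le41\Delta^2/\alpha^2$. Alternatively, $(a_i-b_i)^2\le|\lambda_i-\lambda'_i|$ and Cauchy--Schwarz give $d\DP^2\le9\sqrt d\,\Delta$. Conclude with \eqref{hs}.
\end{proof}

\subsection{Sorting, Sketches and Labels}

In this subsection and the next two, $C$ depends only on $d$ and $A$. Since $\ell_0$ is chosen last, we may assume that every $q\ge2^{\ell_0}$ exceeds any given quantity depending only on $d,A,m_0,m$. In particular, level $j$ of a sketch has $(2q^j+1)^d\le q^{dj+1}$ entries.

\begin{lemma}[Reading a Function by Sorting]\label{lem:sort}
Let $\rho,\rho'$ be probability measures on $[0,1]$, and let $f,f'$ be $1$-Lipschitz. Then
\[
\|f-f'\|_{L^2(\rho)}\le W_2\big((\mathrm{id}+f)_\#\rho,(\mathrm{id}+f')_\#\rho'\big)+2W_2(\rho,\rho').
\]
\end{lemma}

\begin{proof}
Let $J,J'$ be the quantile functions of $\rho,\rho'$. The maps $T=\mathrm{id}+f$ and $T'=\mathrm{id}+f'$ are nondecreasing and $2$-Lipschitz. So $T\circ J$ and $T'\circ J'$ are the quantile functions of the pushforwards. In $L^2(0,1)$,
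\[
\|T\circ J-T'\circ J\|\le\|T\circ J-T'\circ J'\|+2\|J-J'\|.\qedhere
\]
\end{proof}

The next lemma is a hat-function version of the multiscale bounds in \cite{weed,zighem}.

\begin{lemma}[Sketches Control Transport]\label{lem:sketch}
For probability measures $P,P'$ on $Q$,
\[
W_2^2(P,P')\le16d\big(q^{-2A}+q^2\|V^q(P)-V^q(P')\|_1\big).
\]
\end{lemma}

\begin{proof}
Write $V,V'$ for the sketches. For $j=A,A-1,\dots,1$, let each remaining particle of either measure jump from its position $x$ to the node $z$ with probability $\Lambda_z^{q^{-j}}(x)$. Then pair off and remove the mass common to both sides at each node.

Each coarse hat equals its multilinear interpolant on a finer grid. Hence the difference of the two sides after round $j$ is $q^{2j}(V_j-V_j')$, and the mass left on each side is $M_j=\frac12q^{2j}\|V_j-V_j'\|_1$.

Particles paired in round $j$ started at most $4\sqrt d\,q^{-j}$ apart. Their mass is at most $1$ for $j=A$, and at most $M_{j+1}$ otherwise. Pair the final mass $M_1$ arbitrarily, at distance at most $2\sqrt d$. Summing the costs gives the claim.
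\end{proof}

\begin{lemma}[Labels Separate Points]\label{lem:label}
Let $m_0=5A(d(d+2)+1)$. With probability at least $3/4$, the following holds for every $r=2^{-i}$ with $i\ge\ell_0$, and every $n\ge1$ points of $[0,1]^d$ at pairwise $\|\cdot\|_\infty$-distance at least $4r$. On these points, some label takes at least $n/2$ values whose pairwise distances are at least
\[
s=\frac{r^{1+1/A}}{\min(n,r^{1-d})}.
\]
\end{lemma}

\begin{proof}
First fix one label $u$ and $n$ points at pairwise distance at least $3r$. Divide the cube into $r^{1-d}$ columns of width $r$ parallel to the first axis. If two of the points $x,x'$ lie in one column, then $\|x-x'\|_\infty=|x_1-x_1'|$, and so $|u(x)-u(x')|\ge|x_1-x_1'|/3\ge r$. Thus, in every realization, an interval of length $6r$ contains the labels of at most $7r^{1-d}$ points.

For each point, the hat of mesh $r$ at a nearest node is at least $2^{-d}$ there and vanishes at the other points. Condition on all variables except the coefficients of these $n$ hats. The $n$ labels become independent and uniform on intervals of length between $r/(Ci^2)$ and $r$. By the previous paragraph, each of these intervals is within distance $r$ of at most $7\min(n,r^{1-d})$ others.

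Reveal the labels in order. Call a point \emph{colliding} if its label is within $3s$ of an earlier one. Since $3s\le r$, this has conditional probability at most $Ci^2r^{1/A}\le r^{1/(2A)}$. So more than half of the points collide with probability at most $2^nr^{n/(4A)}\le r^{n/(5A)}$.

The grid $r^{d+1}\mathbb Z^d\cap[0,1]^d$ has at most $r^{-d(d+2)n}$ ordered $n$-tuples. The probability that some $3r$-separated grid tuple has more than $n/2$ collisions for all $m_0$ labels is therefore at most $r^n$. The sum over $n$ and $r$ is below $1/4$.

Finally, round arbitrary $4r$-separated points to this grid. They remain $3r$-separated, and each label changes by at most $r^{d+1}\le s$. The non-colliding points give the required values.
\end{proof}

\subsection{Codes}

\begin{lemma}[Regularity]\label{lem:reg}
Each $\Phi_q(t,V)$ is $G$-invariant in $V$, bounded by $2h$, and $q^{-1}$-Lipschitz in $t$. The map $P\mapsto\Phi_q(t,V^q(P))$ is $q^{-1}$-Lipschitz both for $W_1$ on probability measures and for the total variation norm on signed measures. Consequently, each code is $G$-invariant, bounded by $1$, and $1$-Lipschitz in $t$ and for $W_1$.
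\end{lemma}

\begin{proof}
The first sentence follows from the definition, since $|H_e|\le\sqrt2$ and $h/w=q^{-2}$. Next, $\langle R_e,g\Omega V^q(P)\rangle=\int f\,dP$, where $f$ is a combination of hats whose level-$j$ coefficients have size at most $\omega_jq^{-2j}$. By \eqref{type}, both $\sup|f|$ and $\mathrm{Lip}(f)$ are at most
\[
2\sqrt d\sum_j\omega_jq^{-j}\le2\sqrt d\,A\,q^{\sigma(d/2-1)}/\tau\le 2\sqrt d\,A\,q^{-2}/h .
\]
Taking a maximum preserves Lipschitz bounds, and $H_e$ is $\sqrt2$-Lipschitz in $y_e$. This proves the second sentence. The third follows from $\sum_q1/q\le1$.
\end{proof}

Fix a code and a stage $q$. Earlier stages use only dyadic meshes of size at least $1/q$. Their terms are therefore unchanged if $P$ is replaced by $q^2\sum_zV_{1,z}\delta_z$, where $V=V^q(P)$. For an arbitrary vector $V$, let $\Phi_{<q}(t,V)$ be the sum of the earlier terms evaluated on this measure, and put $\Psi=\Phi_{<q}+\Phi_q$. Then $\Psi$ is $1$-Lipschitz in $t$, and
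\begin{gather}
|\Phi_{<q}(t,V)-\Phi_{<q}(t,V')|\le q^2\|V_1-V_1'\|_1,\label{early}\\
|\Phi(t,P)-\Psi(t,V^q(P))|\le2(h^A+h^{A^2}+\cdots)\le hq^{-7}.\label{late}
\end{gather}

For $n\ge1$ put $n'=\lceil n/(2\cdot20^d)\rceil$. An \emph{$n$-configuration} consists of two vectors $\hat V,\hat V'$ and numbers $t_1,\dots,t_{n'}$ such that:
\begin{itemize}
\item all entries of the vectors and all $t_l$ lie in $[0,1]\cap q^{-10dA}\mathbb Z$;
\item each vector has at most $2n$ nonzero entries per level;
\item $\min_g\|g\hat V-\hat V'\|_1\ge\tau/2$;
\item the $t_l$ are pairwise at least $2w$ apart.
\end{itemize}
There are at most $q^{Cn}$ such configurations.

\begin{lemma}[Codes Separate Sparse Sketches]\label{lem:code}
If $m$ is large enough in terms of $d$ and $A$, then with probability at least $3/4$ the following holds for every type, every stage $q$, and every integer $n$ with $q^{d(\sigma-1)}<n\le q^{d\sigma}$.
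\begin{enumerate}[label=(\alph*)]
\item For each code of the type, each set $B$ of at most $2n$ bins, and each vector $x$ with $\|x\|_1\le n$ and $\|x\|_\infty\le1$,
\[
\sum_{e\in B}|\langle R_e,x\rangle|\le qn^{3/2}.
\]
\item For each $n$-configuration, some code of the type satisfies
\[
|\Psi(t_l,\hat V)-\Psi(t_l,\hat V')|>hq^{-6}
\]
for more than half of the indices $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By convexity it suffices to treat vectors $x$ with at most $n$ nonzero entries, all equal to $\pm1$. There are at most $q^{Cn}$ choices of $x$, $B$ and signs $(\epsilon_e)_{e\in B}$. The sum $\sum_{e\in B}\epsilon_e\langle R_e,x\rangle$ has at most $2n^2$ independent centered terms in $[-1,1]$. By Hoeffding's inequality, it exceeds $qn^{3/2}$ with probability at most $\exp(-q^2n/4)$. So (a) fails with probability at most $mq^{Cn}\exp(-q^2n/4)\le q^{-2n}$.

(b) Fix a configuration and $g,g'\in G$. Some level $j$ of $g\hat V-g'\hat V'$ has $\ell_1$ norm at least $\tau/(2A)$. This level has at most $\min(4n,q^{dj+1})\le q^{d\min(\sigma,j)+1}$ nonzero entries. Hence
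\begin{equation}\label{sep}
\|g\Omega\hat V-g'\Omega\hat V'\|\ge\frac1{2A\sqrt q}\ge\frac1q .
\end{equation}

If $R$ is uniform on a cube $[-1,1]^N$ and $x\ne0$, then $\langle R,x\rangle$ has a density bounded by $1/(\sqrt2\|x\|)$ \cite{ball}. This density is log-concave, hence unimodal. Any unimodal density $f$ satisfies $\sum_{i\in\mathbb Z}f(y+2\pi i)\le\sup f+1$ for all $y$.

For a bin $e$, the difference $y_e(\hat V)-y_e(\hat V')$ equals one of the $4^d$ numbers $\langle R_e,g\Omega\hat V-g'\Omega\hat V'\rangle$. By \eqref{sep}, it is within $q^{-3}$ of $2\pi\mathbb Z$ with probability at most $Cq^{-2}$. Otherwise the two points $(\cos y_e,\sin y_e)$ are at least $q^{-3}/2$ apart. In that case, given $R_e$, the difference $H_e(\hat V)-H_e(\hat V')$ has density at most $2q^3$. It therefore lies in any fixed interval of length $4q^{-6}$ with probability at most $Cq^{-2}+8q^{-3}\le1/q$.

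Let $e(l)$ be a bin nearest to $t_l/w$. Its weight in $\Phi_q$ is at least $1/2$ at $t_l$ and is zero at every other $t_{l'}$. For one code, condition on the earlier stages and on all remaining bins. The $n'$ differences in (b) become independent, and each has size at most $hq^{-6}$ with probability at most $1/q$. So this code fails with probability at most $2^{n'}q^{-n'/2}\le q^{-n'/4}$. The codes are independent, and hence (b) fails with probability at most $q^{Cn-mn'/4}\le q^{-2n}$ for large $m$.

Each $q$ is a stage of at most $C$ types. Summing over types, $n$ and $q\ge2^{\ell_0}$ proves the lemma.
\end{proof}

\subsection{The Main Comparison}

Fix a draw for which Lemmas~\ref{lem:label} and~\ref{lem:code} hold. For probability measures on $Q$, put
\[
S(P,P')=\max_{j\le k}W_2\big(\theta_j(\cdot,P)_\#P,\ \theta_j(\cdot,P')_\#P'\big).
\]

\begin{proposition}\label{prop}
Let $q=2^{\ell A^i}$ with $\ell_0\le\ell\le A\ell_0$ and $i\ge0$. Write $V=V^q(P)$ and $V'=V^q(P')$. If $\min_g\|gV-V'\|_1\ge\tau$, then $S(P,P')>q^{-dA-2d-13}$.
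\end{proposition}

\begin{proof}
Suppose that $S=S(P,P')\le q^{-dA-2d-13}$. We construct a configuration that contradicts Lemma~\ref{lem:code}(b).

\emph{Step 1: sparsity.} Put $T=\tau q^{-d-9}$. Let $n\ge1$ be the least integer such that, in every level of both $V$ and $V'$, the entries outside the $n$ largest sum to at most $T$. After exchanging $P$ and $P'$ if necessary, there is a level $j$ such that
\begin{equation}\label{rich}
\text{the entries of $V_j$ outside any $n-1$ nodes sum to more than $T$.}
\end{equation}
For $n>1$ this follows from minimality. For $n=1$ take $j=1$, whose entries sum to $q^{-2}$. In particular $n\le q^{dj+1}$.

\emph{Step 2: the type.} Define $\sigma$ by $q^{d(\sigma-1)}<n\le q^{d\sigma}$, so that $0\le\sigma\le j+1$. Put
\[
\kappa=\begin{cases}2A+d,&\sigma\le2,\\(d-1)A+j+d+1,&\sigma\ge3.\end{cases}
\]
Then $(\ell,\sigma,\kappa)$ satisfies \eqref{type}. In the second case, the lower bound on $\kappa$ follows from $\sigma\le j+1$ and $j(d/2-2)\le(d-3)A$. From now on we use only the $m$ codes of this type. Since $d\ge3$, in both cases
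\begin{equation}\label{hlow}
h\ge q^{-(d-1)A-j-d-1}.
\end{equation}

\emph{Step 3: the codes agree at many labels.} Lemma~\ref{lem:sort} and Definition~\ref{def:emb} give, for each label $u$ and code $\Phi$,
\[
\int\big|\Phi(u(|x|),P)-\Phi(u(|x|),P')\big|^2dP(x)\le25S^2 .
\]
Call $x$ \emph{good} if all $mm_0$ of these differences have size at most $hq^{-7}$. By Markov's inequality and \eqref{hlow}, the remaining points have mass at most
\[
25mm_0\,q^{14}S^2/h^2\le25mm_0\,\tau q^{2j-2d-10}\le Tq^{2j}.
\]
So the nodes whose hats vanish on the good set contribute at most $T$ to $V_j$. By \eqref{rich}, at least $n$ hats of level $j$ are positive at some good point.

Let $r=q^{-j}$. Take a maximal subset of $\{|x|:x\text{ good}\}$ that is $4r$-separated for $\|\cdot\|_\infty$. For each of the $n$ nodes $z$ just found, $|z|$ is at distance less than $5r$ from a point of this subset. One point accounts for at most $2^d10^d$ nodes. We may therefore select $\lceil n/20^d\rceil$ points of the subset.

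Lemma~\ref{lem:label} now gives values $\bar t_1,\dots,\bar t_{n'}$ of one label, at pairwise distance at least $q^{-j-1}/\min(n,q^{j(d-1)})$. This distance is at least $3w$:
\begin{itemize}
\item If $\sigma\le2$, it is at least $q^{-A-1-2d}$, while $w=q^{2-2A-d}$ and $A\ge d+4$.
\item If $\sigma\ge3$, it is at least $q^{-dj-1}$, while $w\le q^{-dj-2}$.
\end{itemize}
For every code and every $l$, goodness and \eqref{late} give
\begin{equation}\label{agree}
|\Psi(\bar t_l,V)-\Psi(\bar t_l,V')|\le3hq^{-7}.
\end{equation}

\emph{Step 4: removing the tails.} Write $V=\tilde V+E$, where $\tilde V$ keeps the $2n$ largest entries of each level, or the whole level if it is shorter. Write $V'=\tilde V'+E'$ in the same way. Each level of $E$ and $E'$ has $\ell_1$ norm at most $T$ and entries at most $T/n$.

If $\sigma\ge3$, then $n>q^{2d}$ exceeds the size of level $1$, so $E_1=E_1'=0$. If $\sigma\le2$, then $q^2T=hq^{-7}$. In either case, \eqref{early} shows that removing a tail changes $\Phi_{<q}$ by at most $hq^{-7}$.

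All weights in $\Omega$ are at most $q^{d/2}\sqrt n/\tau$. So for every $g$,
\[
\|g\Omega E\|_1\le n\vartheta,\qquad\|g\Omega E\|_\infty\le\vartheta,\qquad\text{where }\vartheta=Aq^{-d/2-9}/\sqrt n .
\]
Let $B$ be the set of bins with positive weight at some $\bar t_l$. Then $|B|\le2n$, and each bin in $B$ has positive weight at only one $\bar t_l$. Lemma~\ref{lem:code}(a) gives, for every code,
\[
\sum_l|\Phi_q(\bar t_l,V)-\Phi_q(\bar t_l,\tilde V)|\le\sqrt2\,h\sum_{g\in G}\sum_{e\in B}|\langle R_e,g\Omega E\rangle|\le Chq^{-8}n\le\tfrac14hq^{-7}n' .
\]
The same holds for $V'$. Thus, for at least half of the indices $l$, the two changes in $\Phi_q$ sum to at most $hq^{-7}$. Together with \eqref{agree}, this shows that every code satisfies
\begin{equation}\label{half}
|\Psi(\bar t_l,\tilde V)-\Psi(\bar t_l,\tilde V')|\le6hq^{-7}\quad\text{for at least half of the indices }l .
\end{equation}

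\emph{Step 5: rounding.} Round $\tilde V,\tilde V'$ and the $\bar t_l$ down to multiples of $q^{-10dA}$, obtaining $\hat V,\hat V'$ and $t_l$. A sketch has at most $q^{2dA}$ entries, so each vector moves by at most $q^{-8dA}$ in $\ell_1$. Hence
\[
\min_g\|g\hat V-\hat V'\|_1\ge\tau-2AT-2q^{-8dA}\ge\tau/2 .
\]
The $t_l$ remain at least $2w$ apart, so we have an $n$-configuration.

For the $\ell_1$ norm, $\Psi$ is Lipschitz in $V$ with constant at most $q^2+\sqrt2\,h\,\omega_A\le q^{2dA}$. Rounding therefore changes each value of $\Psi$ by at most $2q^{-6dA}\le hq^{-7}$. So \eqref{half} holds for the configuration with right side $8hq^{-7}\le hq^{-6}$, for every code. This contradicts Lemma~\ref{lem:code}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $S=S(P_\mu,P_\nu)$ and $W=W_G(P_\mu,P_\nu)$. By Lemma~\ref{lem:reg}, each $\theta_j$ takes values in $[0,1]$ and is $G$-invariant in each argument. Its Lipschitz constants in $x$ and in $P$, for $W_1$, sum to at most $1$. Hence $S\le W$. Since $\chi$ is $1$-Lipschitz, so are the axes.

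The $j$th axis takes values in $[2j,2j+1]$. Every signed permutation other than the identity therefore contains a pair at $W_2$-distance at least $1\ge S$. It follows that
\begin{equation}\label{chain}
S/\sqrt k\le D(\mu,\nu)\le S\le W\le W_G(\mu^\circ,\nu^\circ).
\end{equation}

\emph{Upper bound.} Combine \eqref{chain} with Lemma~\ref{lem:gw}(a).

\emph{Lower bound.} Assume $W>0$, and put $Y=\max\{2^{\ell_0},(6\sqrt d/W)^{1/(A-1)}\}$. Choose $i\ge0$ with $\ell_0A^i\le\log_2Y<\ell_0A^{i+1}$, and let $\ell=\lceil A^{-i}\log_2Y\rceil$. Then $q=2^{\ell A^i}$ satisfies $Y\le q\le Y^{1+1/A}$.

In particular $W^2\ge36d\,q^2\tau$. By Lemma~\ref{lem:sketch}, the hypothesis of Proposition~\ref{prop} holds. Since $W\le2\sqrt d$, we obtain
\begin{equation}\label{holder}
D(\mu,\nu)\ge c_{d,A}\,W^{\gamma_A},\qquad\gamma_A=\frac{(A+1)(dA+2d+13)}{A(A-1)} .
\end{equation}
This is trivial if $W=0$. As $\gamma_A\to d$, we may choose $A$ with $\gamma_A<d+\varepsilon$. Define $p>6$ by $\gamma_A=(1-6/p)(d+\varepsilon)$. Lemma~\ref{lem:gw}(b) then gives (ii).

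\emph{Gaussian case.} Under $P_\mu$, the function $|x_i|$ has mean $\psi(a_i)$, where $\psi(a)=\mathbb E\frac{a|Z|}{1+a|Z|}$ and $Z$ is standard normal. The derivative of $\psi$ has a positive lower bound on $[0,M]$, so $|a_i-b_i|\le C_MS$. The coupling $\big((a_iZ_i)_i,(b_iZ_i)_i\big)$ gives
\[
\GW\le2\sqrt3\sum_i|a_i^2-b_i^2|\le C_{d,M}S .
\]
Now \eqref{chain} gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Inequalities \eqref{chain} and \eqref{holder} need only second moments. They show that $D=0$ exactly when $\nu^\circ=g\mu^\circ$ for some $g\in G$. When $\delta(\mu)>0$, this is equivalent to rigid equivalence, which proves (i).

For (ii), factoring the difference of squares gives $\GW\le2M\,\GW_{\!u}$. The triangle inequality and \eqref{chi} give
\[
\GW_{\!u}\le2W_G(\mu^\circ,\nu^\circ)\le2(1+M)^2W .
\]
Apply Theorem~\ref{thm:main}(i) and \eqref{holder}, using $\gamma_A<d+\varepsilon$ and $W\le2\sqrt d$.
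\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\mu_0$ be uniform on the $2^d$ points $(\pm\sqrt{3d},\pm\sqrt{3(d-1)},\dots,\pm\sqrt3)$. For a probability measure $P$ on $[0,1]^d$, put
\[
\mu_P=\tfrac12\mu_0+2^{-d-1}\sum_{g\in G}gP .
\]
This measure is $G$-invariant. Its covariance is diagonal and decreasing, with $\delta(\mu_P)\ge1$ and $\lambda_1\le2d$. So $\mu_P\in\mathcal C$ and $\mu_P^\circ=\mu_P$. Testing against $f(|x|)$ for $1$-Lipschitz $f$, and then using Lemma~\ref{lem:gw}(a), gives
\begin{equation}\label{pack}
W_1(P,P')\le2W_1(\mu_P,\mu_{P'})\le4\sqrt{2d}\,\GW(\mu_P,\mu_{P'}).
\end{equation}

Let $\mathcal E_n$ be the set of $P$ such that $c_{\mu_P}\ge1/n$ and the axes of $\mu_P$ are bounded by $n$ on its support. These sets cover the complete space of probability measures on $[0,1]^d$ with the metric $W_1$. By Baire's theorem, the closure of some $\mathcal E_n$ contains a ball. Hence there are $P_0$ and $s>0$ such that this closure contains $(1-s)P_0+sP$ for every $P$. The constants below may depend on $d,k,n,s,\gamma$.

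For small $r$, choose $N\ge cr^{-d}$ disjoint pairs of points from an $r$-separated subset of $[0,1]^d$. A binary word of length $N$ selects one point from each pair; let $P$ be uniform on the selected points. The Varshamov--Gilbert bound provides at least $2^{N/8}$ words at pairwise Hamming distance at least $N/8$. The corresponding measures are $r/8$-separated in $W_1$.

By Kantorovich duality, their mixtures with $P_0$ are $sr/8$-separated. Approximating the mixtures gives as many elements of $\mathcal E_n$ that are $sr/16$-separated. By \eqref{pack} and the hypothesis, the associated measures $\mu_P$ are at pairwise $D$-distance at least $cr^\gamma$.

On the other hand, the monotone functions from $(0,1)$ to $[-n,n]$ can be covered by $\exp(C/\zeta)$ balls of radius $\zeta$ in $L^2(0,1)$ \cite[Theorem 2.7.5]{vw}. Apply this to the $k$ quantile functions of the axes. The identity matching bounds $D$ by the largest of the $k$ distances between corresponding quantile functions. So our family has at most $\exp(Cr^{-\gamma})$ elements. Thus $cr^{-d}\le Cr^{-\gamma}$ for all small $r$, which forces $\gamma\ge d$.
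\end{proof}

\end{document}
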